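# Minimax Specification Testing Below the Censoring Point in a Location-Scale Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how small a departure from a parametric location function can be detected in a censored location-scale model, when the departure may lie below the censoring point. The error law is unknown, the location function has Hölder smoothness $p>d/4$ in $d$ regressors, and the scale function has smoothness $s>0$. We assume that the conditional median is uncensored somewhere, that one upper quantile is uncensored everywhere, and that the regressor and error densities satisfy upper and lower bounds. For a null family containing a function that crosses the censoring point, the minimax $L_2$ separation rate is
$$\max\{n^{-2p/(4p+d)},\ n^{-1/(1+d/(4p)+d/(4s))}\}.$$
Thus censoring costs nothing in rate exactly when $s\ge s^*=pd/(4p+d)$. Our test needs a smooth regressor density only when $s$ and $s^*$ both exceed 1, which never happens for $d\le4$. The lower bound holds for a single known error law, whose tail is that of a Brownian hitting time. Near any error law with a symmetric analytic density, the uncensored rate is attainable for every $s>0$.

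KEY WORDS: Censored regression; Heat equation; Minimax separation rate; Specification test.

## 1. INTRODUCTION

The censored location-scale model is
$$y_i=\max\{\mu(x_i)+\sigma(x_i)\epsilon_i,\ 0\},\tag{1}$$
where $x_i$ is a $d$-dimensional regressor and $\epsilon_i$ is independent of $x_i$ with median 0. The functions $\mu$ and $\sigma$ and the distribution function $F$ of $\epsilon_i$ are unknown.

Chen, Dahl, and Khan (2005), hereafter CDK, showed that if $\mu(x_i)\ge0$ with positive probability, then $\mu$ is identified even where it is negative. When $\mu$ and $\sigma$ both have $p$ derivatives, their estimator converges at the rate $n^{-p/(2p+d)}$. They left open the problem of testing a parametric form for $\mu$ against nonparametric alternatives.

Without censoring, departures of size $n^{-2p/(4p+d)}$ can be detected (Ingster 1993; Horowitz and Spokoiny 2001; Guerre and Lavergne 2002). This is smaller than the estimation error. The signs of the residuals suffice (Horowitz and Spokoiny 2002), so the scale function need not be estimated. Where $\mu<0$, however, those signs are unobserved, and $\mu$ must be recovered from upper quantiles, all of which involve $\sigma$.

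We give the scale function its own smoothness $s$. For $p>d/4$, and under the conditions of Section 2, we prove that the optimal separation rate is
$$\rho_n=\max\left\{n^{-\frac{2p}{4p+d}},\ n^{-\frac{1}{1+d/(4p)+d/(4s)}}\right\},\tag{2}$$
with no logarithmic factors.

The lower bound comes from an error law for which the distribution of $y_i$ solves a heat equation, with $-\mu$ as time and a multiple of $\sqrt\sigma$ as space. Rapid fluctuations of the scale then conceal a change in location from any isolated observation. The upper bound comes from a score based on two neighboring observations. It responds to the location at first order, but to the scale only at fourth order, uniformly over our class of error laws.

Specification tests for censored regression have been proposed by Wang (2007), Pardo-Fernández, Van Keilegom, and González-Manteiga (2007), Koul, Song, and Liu (2014), and Li, Song, Wang, and Zhang (2026). To our knowledge, no separation rate has been obtained for (1).

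The closest minimax results concern uncensored models with a rough nuisance function. Wang, Brown, Cai, and Levine (2008) used moment matching to hide a variance in a rough mean, and Kotekal and Kundu (2025) solved the corresponding testing problem for a fixed design. Under random design, close pairs improve estimation rates (Robins, Li, Tchetgen, and van der Vaart 2008; Shen, Gao, Witten, and Han 2020; Kennedy, Balakrishnan, Robins, and Wasserman 2024). We borrow moment matching, pair statistics, and the decomposition of a sparse design into clusters from this literature. Overlapping weights whose squares sum to 1 were used in a lower bound by Aronow and Lopatto (2026).

Our score is a higher-order orthogonal moment in the sense of Waterman and Lindsay (1996), Mackey, Syrgkanis, and Zadik (2018), and Bonhomme, Jochmans, Newey, and Weidner (2026). Mackey et al. also showed, in a different model, that a special noise law can obstruct such moments.

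Section 2 gives the lower bound. Section 3 constructs the test and states its properties, which are proved in the Appendix. Section 4 describes what remains open.

## 2. LIMITS TO TESTING THE LOCATION FUNCTION

Let $\mathcal X=[0,1]^d$, and let $\|\cdot\|$ be the norm of $L_2(\mathcal X)$. The Hölder norm $\|\cdot\|_{C^r}$ controls the derivatives up to order $\lceil r\rceil-1$, together with the Hölder constants, of exponent $r+1-\lceil r\rceil$, of the highest ones. Fix $p>d/4$, $s>0$, $\alpha\in(1/2,1)$, and $L\geq2$, and put
$$s^*=\frac{pd}{4p+d},\qquad \bar s=\min(s,s^*).$$
We use the following assumptions.

- **A1 (Sampling).** The $(x_i,\epsilon_i)$, $i\le n$, are iid, and $\epsilon_i$ is independent of $x_i$.
- **A2 (Errors).** $F(0)=1/2$ and $F(1)=\alpha$. The density $f$ of $F$ satisfies $f\le L$ on $\mathbb R$ and $f\ge1/L$ on $[-1,4]$.
- **A3 (Smoothness).** $\|\mu\|_{C^p}\le L$, $\|\sigma\|_{C^s}\le L$, and $\sigma\ge1/L$.
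- **A4 (Censoring).** $\max\mu\ge1/L$ and $\min(\mu+\sigma)\ge1/L$.
- **A5 (Regressors).** $x_i$ has a density $g$ on $\mathcal X$ with $1/L\le g\le L$. If $\bar s>1$, then also $\|g\|_{C^{\bar s}}\le L$.
- **A6 (Null family).** $\mathcal M\subset C^p$ is a given set. There are an integer $k$ and a constant $C_{\mathcal M}$ such that, for $0<r\le R$, every $r$-separated subset of $\mathcal M$ in an $L_2$ ball of radius $R$ has at most $C_{\mathcal M}(R/r)^k$ points.

The condition $F(1)=\alpha$ normalizes the scale. Assumption A4 is a quantitative form of the identification conditions of CDK. Assumption A6 holds for linear models and for any bi-Lipschitz parametrization by a subset of $\mathbb R^k$.

Among the laws satisfying A1–A5, we test
$$H_0:\mu\in\mathcal M\qquad\text{against}\qquad H_1(r):\inf_{m\in\mathcal M}\|\mu-m\|\ge r.$$
Let $\mathcal R_n(r)$ be the infimum, over all tests, of the largest type I error probability plus the largest type II error probability.

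The rate (2) equals $\rho=n^{-1/(1+d/(4p)+d/(4\bar s))}$. Both bounds use the sequences
$$H\asymp\rho^{1/p},\qquad h=\rho^{1/(2\bar s)},\qquad N=n^2h^d=\rho^{-2-d/(2p)}.$$
Here $N$ is the order of the number of pairs of regressors within distance $h$. Because $p>d/4$ and $\bar s\le s^*<p/2$,
$$h/H\to0,\qquad \rho^{-2}\le N\le n,\qquad NH^d\to\infty,\qquad N^2H^d\rho^4\asymp1.\tag{3}$$
If $s<s^*$, then also $nh^d=N/n\to0$. Throughout, $c$ and $C$ are positive constants that depend only on the fixed quantities, and $n$ is large. We fix a smooth function $B$ with values in $[0,1]$, supported in $[-1/4,1/4]^d$ and equal to 1 near 0.

**Theorem 1 (Lower bound).** Let $p>d/4$ and $s>0$. Suppose that A6 holds and that $\mathcal M$ contains a function $\mu_0$ taking both signs. If $L$ is large enough, then for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that
$$\liminf_{n\to\infty}\mathcal R_n(c_\varepsilon\rho_n)\ge1-\varepsilon.$$
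This remains true if $g$ is known to be uniform and $F$ is known to be one particular law with a smooth positive density.

*Proof.* Steps 2–4 treat the case $s<s^*$, and Step 5 treats the remaining case.

*Step 1: The error law.* Choose a cube $\mathcal B\subset\mathcal X$ on which $\mu_0\le-2t_0<0$. Let $\Phi$ be the standard normal distribution function, and set
$$\sigma_0=\|\mu_0\|_\infty+1,\qquad z_0=t_0/(2\sigma_0),\qquad \ell_*=\Phi^{-1}(3/2-\alpha).$$
Define
$$F(z)=\tfrac32-\Phi(\ell_*/\sqrt z),\qquad z\ge z_0.\tag{4}$$
Then $F(1)=\alpha$ and $F(z_0)>1/2$. Extend $F$ to the left so that it has a bounded, smooth, positive density and $F(0)=1/2$.

Write $\ell=\ell_*\sqrt\sigma$ and $\ell_0=\ell_*\sqrt{\sigma_0}$. When $\mu\le-t_0$ and $\sigma\le2\sigma_0$, the censored outcome has distribution function
$$\tfrac32-\Phi\big(\ell/\sqrt{y-\mu}\big),\qquad y\ge0.$$
Let $f_{\mu,\ell}$ be its density with respect to Lebesgue measure plus a unit mass at 0. Then $f_{\mu,\ell}(0)\ge1/2$, and
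$$f_{\mu,\ell}(y)=(8\pi)^{-1/2}\ell\,(y-\mu)^{-3/2}e^{-\ell^2/\{2(y-\mu)\}},\qquad y>0.$$
The function $\Phi(\ell/\sqrt t)$ solves the heat equation in $(t,\ell)$. Hence, for all $y\ge0$,
$$\partial_\ell^2f_{\mu,\ell}(y)=-2\,\partial_\mu f_{\mu,\ell}(y).\tag{5}$$

*Step 2: Two priors.* Let $\delta=\gamma\rho$ with $\gamma\in(0,1]$. The constants below do not depend on $\gamma$. Partition $\mathcal B$ into $M\asymp H^{-d}$ cubes $Q$ of side $H$, with centers $x_Q$.

Put $r=\lceil p\rceil+1$, and let $S$ be the centered tensor-product cardinal B-spline of degree $2r$. Each factor of $S$ is positive inside its support and, near an endpoint, is a multiple of the $2r$th power of the distance to that endpoint. Therefore $\sqrt S$ has $r-1$ continuous derivatives. For $j\in\mathbb Z^d$ with $|jh|_\infty\le H/4$, set
$$w_{Qj}(x)=\sqrt{S\{(x-x_Q)/h-j\}},\qquad b_j=B(jh/H),\qquad v_Q=\delta\sum_jb_jw_{Qj}^2.$$
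These functions are supported in $Q$.

Fix $J$ with $\rho^{J-2}\le1/n$. Let the $\xi_{Qj}$ be iid, bounded, and symmetric, with the first $2J-1$ moments of a standard normal variable. Gauss–Hermite quadrature provides such a law. For $\lambda_Q\in\{-1,0,1\}$, define
$$\mu_\lambda=\mu_0+\sum_Q\lambda_Qv_Q,\qquad Z=\sum_{Q,j}\sqrt{\delta(1+\lambda_Qb_j)}\;\xi_{Qj}w_{Qj},\qquad \sigma=\frac{(\ell_0+Z)^2}{\ell_*^2}.\tag{6}$$
Under the null prior, $\lambda=0$. Under the alternative prior, the $\lambda_Q$ are independent random signs.

A derivative of order $i$ of a spline series is $h^{-i}$ times a spline series in the $i$th differences of its coefficients. Thus derivatives of $v_Q$ of order $i\le\lceil p\rceil$ are $O(\delta H^{-i})$, and $\|\mu_\lambda-\mu_0\|_{C^p}\le C\gamma$. The supports of the $w_{Qj}$ have bounded overlap, so
$$|Z|\le C\sqrt\delta,\qquad \|Z\|_{C^s}\le C\sqrt\delta\,h^{-s}=C\sqrt\gamma.$$
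All realizations therefore satisfy A1–A5, with $g=1$, when $L$ is large. Since the integer translates of $S$ sum to 1, the distance $r_0=\|\mu_\lambda-\mu_0\|$ is of order $\delta$. It is the same for every choice of signs.

*Step 3: Clusters.* Condition on the regressors. Join two observations if they lie in the same $Q$ at sup-distance at most $(2r+1)h$, and call the connected components clusters. Distinct clusters involve disjoint sets of the $\xi_{Qj}$, so they are independent given $\lambda$. Observations outside $\mathcal B$ have the same law under both priors.

For $x_i\in\mathcal B$, put
$$r_i(v,z)=\frac{f_{\mu_0(x_i)+v,\,\ell_0+z}(y_i)}{f_{\mu_0(x_i),\,\ell_0}(y_i)}.$$
We have $y_i-\mu_0(x_i)\ge2t_0$. The formulas of Step 1 then show that, on a fixed neighborhood of the origin, $1/2\le r_i\le2$ and each derivative of $r_i$ is bounded uniformly in $(x_i,y_i)$.

For a cluster $\mathcal C$ in $Q$ and $\lambda_Q=t$, let
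$$R_{\mathcal C}(t)=E_\xi\prod_{i\in\mathcal C}r_i\big(tv_Q(x_i),Z(x_i)\big)\ \ge\ 2^{-|\mathcal C|}.$$
Define $o_{\mathcal C}$ and $e_{\mathcal C}$ through the likelihood ratios
$$R_{\mathcal C}(\pm1)/R_{\mathcal C}(0)=1\pm o_{\mathcal C}+e_{\mathcal C}.$$

Expand the product to third order. Terms of odd degree in $Z$ have mean 0. Apart from an error $O(C^{|\mathcal C|}\delta^2)$, the remaining nonconstant terms are multiples of $tv_Q(x_i)$ and of $E_\xi Z(x_i)Z(x_{i'})$. By (6), these quantities are $O(\delta)$ and exactly affine in $t$. Therefore
$$|o_{\mathcal C}|\le C^{|\mathcal C|}\delta,\qquad |e_{\mathcal C}|\le C^{|\mathcal C|}\delta^2.\tag{7}$$

For a singleton $\{i\}$, write $v=tv_Q(x_i)$ and $V=E_\xi Z(x_i)^2$. By (6), $V-v=\delta\sum_jw_{Qj}(x_i)^2$, which does not depend on $t$. The first $2J-1$ moments of $Z(x_i)$ are those of a centered normal variable with variance $V$. Taylor expansion and (5) give
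$$R_{\{i\}}(t)=\sum_{a+b<J}\frac{v^a(V/2)^b}{a!\,b!}\,\partial_v^a\partial_z^{2b}r_i(0,0)+O(\delta^J)=\sum_{a<J}\frac{(v-V)^a}{a!}\,\partial_v^ar_i(0,0)+O(\delta^J).$$
The last sum does not depend on $t$, so
$$|o_{\{i\}}|+|e_{\{i\}}|\le C\delta^J\le C\delta^2/n.\tag{8}$$

*Step 4: Distance between the mixtures.* For a large constant $C_*$, let
$$X_Q=\frac1n+\sum_{\mathcal C\subset Q,\ |\mathcal C|\ge2}C_*^{|\mathcal C|}.$$
Let $E_0$ be expectation under the null mixture, and let $t,t'$ be independent random signs. The conditional chi-squared divergence of the alternative mixture from the null mixture satisfies
$$1+\chi^2=\prod_QE_{t,t'}\prod_{\mathcal C\subset Q}\big\{1+E_0[(to_{\mathcal C}+e_{\mathcal C})(t'o_{\mathcal C}+e_{\mathcal C})]\big\}.$$
Each factor in braces is nonnegative, so we may apply $1+x\le e^x$ to it. By (7) and (8), the resulting exponent for $Q$ has mean at most $C\delta^4X_Q$ over $(t,t')$, and differs from that mean by at most $C\delta^2X_Q$. Hoeffding's lemma gives
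$$\log(1+\chi^2)\le C\delta^4\sum_Q(X_Q+X_Q^2).\tag{9}$$

By counting spanning trees, the expected number of connected sets of $a$ observations in $Q$ is at most
$$\binom na a^{a-2}H^d(Ch^d)^{a-1}\le(en)^aH^d(Ch^d)^{a-1}.$$
Since $nh^d\to0$, the sums of these bounds over $a\ge2$, with weights $C_*^a$ or $C_*^{2a}$, are $O(NH^d)$. Distinct clusters have disjoint index sets, and the events that disjoint index sets are connected in $Q$ are independent. Hence
$$E(X_Q+X_Q^2)\le C\{NH^d+(NH^d)^2\}\le C(NH^d)^2.$$
The Kullback–Leibler divergence is at most $\log(1+\chi^2)$. Averaging (9) over the regressors bounds the unconditional divergence by $C\delta^4N^2H^d\le C\gamma^4$. By Pinsker's inequality, the total variation distance is at most $C\gamma^2$.

*Step 5: The case $s\ge s^*$.* Now $N=n$. Take $Z=0$ and $v_Q(x)=\delta B\{(x-x_Q)/H\}$, and treat each observation as a cluster. Then (7) holds, and (9) holds with $X_Q$ equal to the number of observations in $Q$. The same total variation bound follows.

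*Step 6: Separation from $\mathcal M$.* By A6, the members of $\mathcal M$ within $2r_0$ of $\mu_0$ have an $r_0/4$-net of bounded size. For each $m$ in this net,
$$\|\mu_\lambda-m\|^2\ge r_0^2-2\langle\mu_\lambda-\mu_0,\ m-\mu_0\rangle.$$
Under the alternative prior, the inner product has mean 0 and variance at most $4r_0^4/M$. With probability tending to 1, $\mu_\lambda$ is therefore at least $r_0/2$ from the net, and at least $r_0/4$ from $\mathcal M$. Thus $\mathcal R_n(r_0/4)\ge1-C\gamma^2-o(1)$. Taking $\gamma$ small proves the theorem. ∎

*Remark 1.* The tail (4) is proportional to that of the time a Brownian motion takes to hit a barrier. Identity (5) expresses the Markov property: running the clock forward has the same effect as randomizing the distance to the barrier. Hitting times are established models for economic durations (Lancaster 1972; Abbring 2012).

*Remark 2.* The identification theorem of CDK requires only continuity of the scale. Letting $s\downarrow0$ in the construction shows that, with a continuous scale between two fixed positive bounds, no test achieves a polynomial separation rate. Consequently, no estimator of $\mu$ converges uniformly at a polynomial rate in $L_2$ over that class.

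## 3. TESTING PROCEDURE AND ASYMPTOTIC PROPERTIES

### 3.1 Testing Procedure

The proof of Theorem 1 indicates that a test must use close pairs. We first find a suitable function of a pair.

Let $\psi_1$ and $\psi_2$ be smooth distribution functions with densities supported in $[1,2]$ and $[3,4]$, respectively. Write $D\psi(w)=w\psi'(w)$, and put
$$\Psi=(1,\psi_1,\psi_2,D\psi_1,D\psi_2)^\top,\qquad \pi(u,v)=E\,\Psi(v+e^u\epsilon_i).$$
Here $v$ represents an error in the location and $u$ an error in the log scale. For $|u|,|v|\le1$, each derivative of $\pi$ is bounded independently of $F$. For a symmetric matrix $A$, let
$$\Lambda_A(u,v)=\pi(u,v)^\top A\,\pi(u,v).$$
This quantity can be estimated without bias from two observations that share $(u,v)$.

**Lemma 1 (Pair score).** There is a constant $C_0$ such that, for every $F$ satisfying A2, some symmetric matrix $A_F$ with entries bounded by $C_0$ satisfies
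$$|\Lambda_{A_F}(u,0)|\le Cu^4\quad(|u|\le1),\qquad \partial_v\Lambda_{A_F}(0,0)\ge1/6.$$

*Proof.* For $j=1,2$, let $\theta_j=\{\psi_j-E\psi_j(\epsilon_i)\}/E\,D\psi_j(\epsilon_i)$. The denominators are at least $1/L$. Put $\chi=\theta_1-\theta_2$. The supports of $\psi_1'$ and $\psi_2'$ give $E\chi'(\epsilon_i)\ge1/2-1/3$.

For bounded coefficients $a_2,b_2,b_3$,
$$E\theta_1(e^u\epsilon_i)=u+a_2u^2+O(u^3),\qquad E\chi(e^u\epsilon_i)=b_2u^2+b_3u^3+O(u^4).$$
The derivative of the second expectation is
$$E\,D\chi(e^u\epsilon_i)=2b_2u+3b_3u^2+O(u^3).$$
Hence $\zeta=(D\chi+b_2\theta_1-4a_2\chi)/3$ satisfies
$$E\zeta(e^u\epsilon_i)=b_2u+(b_3-a_2b_2)u^2+O(u^3).$$
Multiplying the expansions gives
$$E\chi(e^u\epsilon_i)-E\theta_1(e^u\epsilon_i)\,E\zeta(e^u\epsilon_i)=O(u^4).$$
The functions $\chi$, $\theta_1$, and $\zeta$ are combinations of the coordinates of $\Psi$ with bounded coefficients. Let $A_F$ represent the symmetrization of $\chi(w)-\theta_1(w)\zeta(\tilde w)$. Both $\theta_1(\epsilon_i)$ and $\zeta(\epsilon_i)$ have mean 0, so $\partial_v\Lambda_{A_F}(0,0)=E\chi'(\epsilon_i)$. ∎

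The test has three stages. Each step uses fresh subsamples of equal size, and the number of subsamples is bounded. If a step is undefined, the test rejects. Put $\eta=\rho^{1/4}$.

**Stage 1. Preliminary Estimation.** This stage adapts the estimator of CDK. Partition $\mathcal X$ into dyadic cubes of a fixed size, on which A3 forces $\mu$ to vary by at most $1/(8L)$. Let $\mathcal A$ be the cube with the largest sample median of $y_i$, and let $x_{\mathcal A}$ be its center.

Set $\alpha'=\alpha+1/L$. On dyadic cubes of side comparable to $\eta^{1/\bar s}$, fit polynomial quantile regressions of degree $\lceil\bar s\rceil-1$ (Chaudhuri 1991). Denote the fits at levels $1/2$, $\alpha$, and $\alpha'$ by $\hat q_{1/2}$, $\hat q_\alpha$, and $\hat q_{\alpha'}$, and form
$$\tilde\sigma(x)=\{\hat q_{\alpha'}(x)-\hat q_\alpha(x)\}\,\frac{\hat q_\alpha(x_{\mathcal A})-\hat q_{1/2}(x_{\mathcal A})}{\hat q_{\alpha'}(x_{\mathcal A})-\hat q_\alpha(x_{\mathcal A})}.$$
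Fix a finite sup-norm $\eta$-net of the scale functions allowed by A3. Let $\hat\sigma$ be its member nearest to $\tilde\sigma$, and put $\hat\mu=\hat q_\alpha-\hat\sigma$.

Let $\hat\pi$ and $\hat\pi_v$ be the sample means of $\Psi$ and its derivative at the residuals $\{y_i-\hat\mu(x_i)\}/\hat\sigma(x_i)$. Define
$$\mathcal S=\{A=A^\top:\ \max_{a,b}|A_{ab}|\le C_0,\ \ 2\hat\pi^\top A\hat\pi_v\ge1/8\}.$$
With $C_1$ as in Lemma A.1, let $\mathcal N$ be a maximal $\rho$-separated subset, in $L_2$, of
$$\{m\in\mathcal M:\ \|m\|_{C^p}\le L,\ \|m-\hat\mu\|_\infty\le2C_1\eta\}.$$

**Stage 2. Calibration of the Score Where the Median Is Uncensored.** Fix $m\in\mathcal N$, and put $W_i=\{y_i-m(x_i)\}/\hat\sigma(x_i)$. Partition $\mathcal X$ into dyadic cubes $Q$ of side $H$, and let $B_Q(x)=B\{(x-x_Q)/H\}$.

Let $K$ be a bounded, even, compactly supported kernel with integral 1, and write $K_h=h^{-d}K(\cdot/h)$. If $\bar s\le1$, take $K\ge0$. Otherwise, take $K$ of order $M_0>2\bar s$, with $M_0$ so large that $(h/H)^{M_0}=O(\rho)$. For two subsamples $I$ and $I'$, define
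$$U_{Qj}(A)=\frac1{|I||I'|H^d}\sum_{i\in I,\ i'\in I'}B_Q(x_i)B_Q(x_{i'})K_h(x_i-x_{i'})\,\Psi(e^{j\eta}W_i)^\top A\,\Psi(e^{j\eta}W_{i'}).$$
Choose $\hat A\in\mathcal S$ to minimize
$$\max_{j=0,1,2,3}\Big|H^d\sum_{Q\subset\mathcal A}U_{Qj}(A)\Big|.\tag{10}$$
This is a linear program.

**Stage 3. The Test Statistic.** On two new subsamples, compute $U_{Q0}(\hat A)$ for all $Q$. For $Q\subset\mathcal A$, also compute the sign averages
$$V_Q=\frac1{|I|H^d}\sum_{i\in I}1\{x_i\in Q\}\big(1\{y_i>m(x_i)\}-\tfrac12\big).$$
Multiply all of these numbers by $H^{d/2}$ and stack them in a vector $Y$. Compute a second copy $\tilde Y$ from two further subsamples, and put
$$T(m)=\{\max(Y^\top\tilde Y,0)\}^{1/2}.$$
Repeat Stages 2 and 3 independently $2k+1$ times, and let $\bar T(m)$ be the median of the results. The same subsamples serve for all $m$. For a critical constant $\tau$, reject $H_0$ if
$$\bar T(m)>\tau\rho\quad\text{for every }m\in\mathcal N.\tag{11}$$
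In particular, reject if $\mathcal N$ is empty.

*Remark 3.* The function $\chi$ is a smooth analog of the two-quantile extrapolation of CDK, and its bias is quadratic in the scale error. The second observation cancels both the quadratic and the cubic term. The four dilations in (10) then determine the score accurately enough without estimating $f$.

### 3.2 Asymptotic Properties

**Theorem 2 (Upper bound).** Let $p>d/4$ and $s>0$, and suppose that A1–A6 hold. There is a constant $C$ such that, for every sufficiently large $\tau$, the test (11) has type I error at most $C\tau^{-2}+o(1)$ uniformly over $H_0$. Its type II error satisfies the same bound uniformly over $H_1(C\tau\rho_n)$. Under the conditions of Theorem 1, $\rho_n$ is therefore the minimax separation rate.

For example, when $d=4$ and $p=2$, the uncensored rate $n^{-1/3}$ survives censoring exactly when $s\ge2/3$. At $s=1/2$ the rate is $n^{-2/7}$. Since $s^*<p/2$, the equal smoothness of $\mu$ and $\sigma$ assumed by CDK always lies on the favorable side of the threshold.

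The slower rate is caused by particular error laws. It does not arise near the normal, logistic, or Student laws.

**Theorem 3 (Symmetric analytic errors).** Let $p>d/4$ and $s>0$, and let $F_0$ satisfy A2 with a density that is even and real analytic on $\mathbb R$. There is $\varepsilon_0>0$ with the following property. Over the laws satisfying A1–A6 and $\sup|F-F_0|\le\varepsilon_0$, a test depending on $F_0$ but not on $F$ meets the error bounds of Theorem 2 with $n^{-2p/(4p+d)}$ in place of $\rho_n$. The smoothness requirement on $g$ in A5 is not needed.

## 4. CONCLUSIONS

Under A1–A6 with $p>d/4$, a parametric location function can be tested below the censoring point at the uncensored rate if $s\ge pd/(4p+d)$. For rougher scales, (2) gives the exact loss, and that loss can occur even when the error law is known.

Several questions remain open. We have not treated $p\le d/4$. When $\bar s>1$, we do not know the rate for a regressor density that is merely bounded above and below. The results of Aronow and Lopatto (2026) on variance estimation suggest that it may differ. Finally, our test uses $p$, $s$, and $L$, and its critical value comes from conservative bounds. Applications would require a data-driven calibration.

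## APPENDIX: PROOFS

### A.1 Proof of Theorem 2

A ball in $C^s$ or $C^p$ lies in a ball in $C^{\bar s}$, so we write $s$ for $\bar s$. Then $n=\eta^{-(4+d/p+d/s)}$. All bounds are uniform over A1–A5.

**Lemma A.1.** There is a constant $C_1$ such that, with probability tending to 1, $\mu\ge1/(2L)$ on $\mathcal A$ and
$$\|\hat\mu-\mu\|_\infty+\|\hat\sigma-\sigma\|_\infty+|\hat\pi-\pi(0,0)|+|\hat\pi_v-\partial_v\pi(0,0)|\le C_1\eta.$$

*Proof.* By A2 and Hoeffding's inequality, two statements hold with probability tending to 1. First, the sample median in each fixed cube exceeds the maximum of $\max(\mu,0)$ on that cube by at most $1/(8L)$. Second, the sample median in a cube containing a maximizer of $\mu$ is at least $3/(4L)$. Together they imply $\mu\ge1/(2L)$ on $\mathcal A$.

Let $c_\beta=F^{-1}(\beta)$ and $q_\beta=\mu+c_\beta\sigma$. Then $c_{1/2}=0$, $c_\alpha=1$, and $1+L^{-2}\le c_{\alpha'}\le2$. We have $q_\beta\ge1/(2L)$ on $\mathcal X$ for $\beta=\alpha,\alpha'$, and on $\mathcal A$ for $\beta=1/2$. In these cases, the conditional density of $y_i$ is bounded above and below within a fixed distance of $q_\beta(x)$. The conditional excess check loss at a nearby point $t$ is thus of order $\{t-q_\beta(x)\}^2$.

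On one fitting cube, let $P_0$ be the Taylor polynomial of $q_\beta$, so that $|P_0-q_\beta|\le C\eta$. Consider the sphere of polynomials $P$ with $\sup|P-P_0|=C'\eta$ on the cube. By equivalence of norms on polynomials, if $C'$ is large, then the expected loss of each such $P$, given that $x_i$ lies in the cube, exceeds that of $P_0$ by at least $\eta^2$.

With probability tending to 1, every fitting cube contains at least $cn\eta^{d/s}\ge c\eta^{-4}$ observations. The loss differences are bounded by $C'\eta$ and are 1-Lipschitz in $P$. Apply Hoeffding's inequality on an $\eta^2/4$-net of the sphere. The average empirical loss differences are then positive on all the spheres, except with probability $\eta^{-C}\exp(-c\eta^{-2})$. By convexity, each minimizer lies inside its sphere.

Thus the relevant quantile errors are $O(\eta)$, and so are the errors of $\tilde\sigma$, $\hat\sigma$, and $\hat\mu$.

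Finally, $-\mu/\sigma\le1-L^{-2}$ by A3 and A4. For a censored observation, both the observed and the latent residual therefore lie below 1, where $\Psi$ is constant. Hence $\hat\pi$ and $\hat\pi_v$ have bias $O(\eta)$ and standard deviation $O(n^{-1/2})=o(\eta)$. ∎

From now on, condition on a Stage 1 outcome satisfying Lemma A.1. Fix $m\in\mathcal N$, and put
$$\Delta=\mu-m,\qquad u=\log(\sigma/\hat\sigma),\qquad v=\Delta/\hat\sigma.$$
The functions $u$ and $v$ are $O(\eta)$ and are bounded in $C^s$. As in the preceding proof, censoring does not alter $\Psi(e^{j\eta}W_i)$. Therefore
$$P_j(x):=E\{\Psi(e^{j\eta}W_i)\mid x_i=x\}=\pi\big(u(x)+j\eta,\ e^{j\eta}v(x)\big),$$
and $P_j$ is bounded in $C^s$. Moreover, $A_F\in\mathcal S$, and every $A\in\mathcal S$ satisfies
$$1/10\le\partial_v\Lambda_A\le C\quad\text{at arguments of size }O(\eta).\tag{A.1}$$
Call a positive measure on $Q$ *regular* if it has density at most $CH^{-d}$ and mass at least $c$.

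**Lemma A.2.** There are regular measures $\nu_Q$, not depending on $A$ or $j$, such that for bounded symmetric $A$,
$$EU_{Qj}(A)=\int\Lambda_A\big(u(x)+j\eta,\ e^{j\eta}v(x)\big)\,\nu_Q(dx)+O(\rho).$$
The covariance matrix of $(U_{Qj}(A))_Q$ has operator norm at most $C/(NH^d)$.

*Proof.* Write $P=P_j$. Suppose first that $s\le1$. We have
$$2P(x)^\top AP(x')=P(x)^\top AP(x)+P(x')^\top AP(x')-\{P(x)-P(x')\}^\top A\{P(x)-P(x')\}.\tag{A.2}$$
On the support of $K_h(x-x')$, the last term is $O(h^{2s})=O(\rho)$. Since $K$ is even, the claim holds for the measure with density $H^{-d}B_Qg\cdot\{K_h*(B_Qg)\}$. This measure is regular because $K\ge0$ and $h/H\to0$.

Now suppose that $s>1$, and give $\nu_Q$ the density $H^{-d}B_Q^2g^2$. Change variables to $(x-x_Q)/H$, and put $e=h/H$. The error is a bounded combination of values of the symmetric bilinear form
$$\mathcal D(G,\tilde G)=\int G\,(K_e*\tilde G-\tilde G),$$
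where $G$ and $\tilde G$ are coordinates of the rescaled function $B_QgP$.

By Taylor's theorem, each coordinate is the sum of two parts. The first is $B$ times a polynomial with bounded coefficients. The second is a remainder supported in a unit cube, with $C^s$ norm $O(H^s)$. If either argument of $\mathcal D$ is a part of the first kind, then $\mathcal D=O(e^{M_0})=O(\rho)$.

The Fourier transform of a remainder $G$ satisfies
$$\int_{|\omega|\ge t}|\hat G(\omega)|^2d\omega\le CH^{2s}t^{-2s},\qquad t\ge1,$$
by the embedding of compactly supported $C^s$ functions in the Besov space $B^s_{2,\infty}$. Also, $|\hat K(e\omega)-1|\le C\min(1,|e\omega|^{M_0})$. For two remainders, Plancherel's identity and the Cauchy–Schwarz inequality on dyadic shells give
$$|\mathcal D|\le CH^{2s}\sum_{a\ge0}2^{-2as}\min\{1,(2^ae)^{M_0}\}\le CH^{2s}e^{2s}=C\rho.$$

For the covariance, note that $\sum_Qa_QU_{Qj}(A)$ is a two-sample U-statistic. Its kernel is bounded by
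$$CH^{-d}\sum_Q|a_Q|\,1\{x,x'\in Q\}\,|K_h(x-x')|.$$
The kernel has second moment at most $C|a|^2H^{-d}h^{-d}$, and its two one-argument projections have second moments at most $C|a|^2H^{-d}$. The variance is therefore at most $C|a|^2H^{-d}(n^{-1}+N^{-1})$. Since $N\le n$, the claim follows. ∎

The next lemma says that cell averages retain a fixed share of the norm of a smooth function. Bounds of this kind were used by Guerre and Lavergne (2002). Write $\|\cdot\|_{\mathcal E}$ for the norm of $L_2(\mathcal E)$.

**Lemma A.3.** Let $\mathcal E$ be $\mathcal X$ or $\mathcal A$. For any regular measures $\nu_Q$,
$$c\|\Delta\|_{\mathcal E}-C\rho\le\Big\{H^d\sum_{Q\subset\mathcal E}\Big(\int\Delta\,d\nu_Q\Big)^2\Big\}^{1/2}\le C\|\Delta\|_{\mathcal E}.$$

*Proof.* The upper bound follows from the Cauchy–Schwarz inequality. For the lower bound, let $\bar\Delta$ equal the $\nu_Q$-average of $\Delta$ on each $Q$. The middle expression is at least $c\|\bar\Delta\|_{\mathcal E}$.

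Group the cells into dyadic cubes of side $aH$, where $a$ is a fixed power of 2. On each large cube, $\Delta$ is within $C(aH)^p$ of a polynomial of degree less than $p$. By equivalence of norms, the oscillation of this polynomial on one cell is at most $C/a$ times its root mean square on the large cube. Hence
$$\|\Delta-\bar\Delta\|_{\mathcal E}\le(C/a)\|\Delta\|_{\mathcal E}+C(aH)^p.$$
Choose $a\ge2C$, and recall that $H^p\asymp\rho$. ∎

**Lemma A.4.** For $t\ge\rho$, with probability at least $1-C\rho^2/t^2$,
$$\sup_x|\Lambda_{\hat A}(u(x),0)|\le C(t+\|\Delta\|_{\mathcal A}).$$

*Proof.* The measure $\nu=H^d\sum_{Q\subset\mathcal A}\nu_Q$ has bounded density and mass at least $c$. By Lemma A.2, each sum in (10) has variance at most $C/N\le C\rho^2$. These sums are linear in $A$. Apply Chebyshev's inequality to a basis of the symmetric matrices. With the stated probability, for all $A\in\mathcal S$ and $j\le3$,
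$$H^d\sum_{Q\subset\mathcal A}U_{Qj}(A)=\int\Lambda_A(u(x)+j\eta,0)\,\nu(dx)+O(t+\|\Delta\|_{\mathcal A}).$$
For $A=A_F$, the integrals are $O(\eta^4)=O(\rho)$ by Lemma 1. Since $\hat A$ minimizes (10), its four integrals are $O(t+\|\Delta\|_{\mathcal A})$.

Let $G(z)$ be the cubic Taylor polynomial of $z\mapsto\Lambda_{\hat A}(\eta z,0)$. Its error is $O(\rho)$ for bounded $z$. Define
$$\tilde G(z)=\frac1{\nu(\mathcal A)}\int G\big(z+u(x)/\eta\big)\,\nu(dx).$$
This cubic is $O(t+\|\Delta\|_{\mathcal A})$ at $z=0,1,2,3$, so its coefficients satisfy the same bound.

In the monomial basis, the map $G\mapsto\tilde G$ is triangular with unit diagonal. Its entries are bounded because $u/\eta$ is bounded. Its inverse is therefore bounded, and the coefficients of $G$ are also $O(t+\|\Delta\|_{\mathcal A})$. Evaluating $G$ at $u(x)/\eta$ proves the lemma. ∎

**Lemma A.5.** There is a constant $C_2\ge1$ such that, for $t\ge\rho$, with probability at least $1-C(\rho/t)^{2k+2}$,
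$$\bar T(m)\le C_2(\|\Delta\|+t),\qquad \|\Delta\|\le C_2(\bar T(m)+t).\tag{A.3}$$

*Proof.* Consider one repetition, and condition on a matrix $\hat A$ satisfying the bound of Lemma A.4. Since $m>0$ on $\mathcal A$,
$$EV_Q=H^{-d}\int_Q\{\tfrac12-F(-\Delta/\sigma)\}\,g\,dx=\int\Delta\,d\nu_Q'$$
for regular measures $\nu_Q'$, by A2. Lemma A.2, (A.1), and the mean value theorem give
$$EU_{Q0}(\hat A)=\int\Delta\,d\nu_Q''+O(t+\|\Delta\|_{\mathcal A})$$
for regular measures $\nu_Q''$.

Put $\vartheta=|EY|$. Lemma A.3 yields
$$\vartheta\le C(\|\Delta\|+t),\qquad \|\Delta\|_{\mathcal A}\le C(\vartheta+\rho),\qquad \|\Delta\|\le C(\vartheta+t+\|\Delta\|_{\mathcal A}).$$
The last two inequalities imply $\|\Delta\|\le C(\vartheta+t)$.

The covariance matrix of $(V_Q)_Q$ has operator norm at most $C/(nH^d)$. Together with Lemma A.2, this shows that the covariance matrix $\Sigma$ of $Y$ has norm at most $C/N$. The dimension of $Y$ is at most $2H^{-d}$. Thus $E(Y^\top\tilde Y)=\vartheta^2$ and, by (3),
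$$\operatorname{var}(Y^\top\tilde Y)=2(EY)^\top\Sigma\,EY+\operatorname{tr}\Sigma^2\le C\Big(\frac{\vartheta^2}N+\frac1{N^2H^d}\Big)\le C(\vartheta^2\rho^2+\rho^4).$$
If $|T(m)-\vartheta|>t$, then $|Y^\top\tilde Y-\vartheta^2|\ge t\max(t,\vartheta)$. By Chebyshev's inequality, this has probability at most $C\rho^2/t^2$.

Each repetition therefore satisfies (A.3), with $T(m)$ in place of $\bar T(m)$, except with probability $C\rho^2/t^2$. The median can violate (A.3) only if at least $k+1$ of the independent repetitions do. ∎

We now finish the proof of Theorem 2. Let $\tau\ge2C_2$.

Under $H_0$, some $m\in\mathcal N$ satisfies $\|\mu-m\|\le\rho$. Apply (A.3) with $t=\tau\rho/(2C_2)$. Then $\bar T(m)\le\tau\rho$, except with probability at most $C\tau^{-2}$.

Under $H_1(3C_2\tau\rho)$, apply (A.3) to each $m\in\mathcal N$ with $t=\|\mu-m\|/(2C_2)$. This gives
$$\bar T(m)\ge\|\mu-m\|/(2C_2)>\tau\rho,$$
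except with probability $C(\rho/\|\mu-m\|)^{2k+2}$. By A6, at most $C2^{ak}$ members of $\mathcal N$ satisfy $2^a\rho\le\|\mu-m\|<2^{a+1}\rho$. The probability of acceptance is therefore at most
$$C\sum_{a:\ 2^a\ge\tau}2^{ak}\,2^{-a(2k+2)}\le C\tau^{-2}.$$
Failure of Stage 1 adds $o(1)$ to both error probabilities. ∎

### A.2 Proof of Theorem 3

Decreasing $s$ only enlarges the model, up to a change in $L$, so assume that $s\le\min(1,s^*)$. Redefine
$$\rho=n^{-2p/(4p+d)},\qquad H\asymp\rho^{1/p},\qquad h=n^{-1/d},\qquad \eta=n^{-1/(4+d/p+d/s)}.$$
Then $N=n$ and (3) holds. Choose $J$ with $\eta^{J+1}\le\rho$, and let $f_0$ be the density of $F_0$.

We claim that the $J+1$ linear functionals
$$\psi\mapsto\int\psi'f_0,\qquad \psi\mapsto\int(D^j\psi)f_0\quad(1\le j\le J)\tag{A.4}$$
are linearly independent on $C_c^\infty(1,4)$. Put $D^*f=-(zf)'$. A linear relation among them gives $af_0'=G(D^*)f_0$ on $(1,4)$, for a number $a$ and a polynomial $G$. By analyticity, this identity holds on $\mathbb R$.

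Its left side is odd and its right side is even, so $a=0$ and $G(D^*)f_0=0$. Since $D^*z^i=-(i+1)z^i$, we have $G(-i-1)=0$ whenever the $i$th Taylor coefficient of $f_0$ at 0 is nonzero. There are infinitely many such $i$, because a density on $\mathbb R$ is not a polynomial. Hence $G=0$, which proves the claim.

Choose $\psi_0,\dots,\psi_J\in C_c^\infty(1,4)$ dual to the functionals (A.4). By integration by parts, replacing $F_0$ with $F$ changes the matrix of their values by $O(\varepsilon_0)$. For small $\varepsilon_0$, there is therefore a combination $\chi$ of $1,\psi_0,\dots,\psi_J$, with bounded coefficients, such that
$$E\chi'(\epsilon_i)=1,\qquad E\,D^j\chi(\epsilon_i)=0\quad(0\le j\le J).$$
It follows that $E\chi(e^u\epsilon_i)=O(|u|^{J+1})$. This replaces Lemma 1, with $A_F$ representing $\{\chi(w)+\chi(\tilde w)\}/2$.

Run the test with $\Psi=(1,\psi_0,\dots,\psi_J)^\top$ and $K\ge0$. Restrict $\mathcal S$ to matrices that vanish outside the first row and column, and use $j=0,\dots,J$ in (10).

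The first coordinate of $P(x)-P(x')$ is 0, so the last term of (A.2) vanishes for these matrices. The formula for the mean in Lemma A.2 thus holds with no error. In Lemma A.4, use Taylor polynomials of degree $J$, whose error is $O(\eta^{J+1})=O(\rho)$. All other steps in the proof of Theorem 2 apply unchanged. ∎
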